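\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Random Access Broadcast with Two Sources: A Counterexample
and a Short Proof for All-or-Nothing Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two buffered sources that broadcast packets by random access are
considered. The main theorem of Shrader and Ephremides asserts that,
with two destinations and multipacket reception, the stability and
throughput regions of this system are identical. An explicit example
shows that the theorem is false in that generality. A corrected theorem
is given a short proof: the regions are identical, for any number of
destinations, if interference either destroys a transmission at all
destinations or leaves it unaffected. This covers the collision channel
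with erasures and unicast with multipacket reception. The proof rests on
one drift identity and needs neither dominant systems nor an
optimization. The restriction is then shown to be necessary for two
indistinguishable destinations with independent receptions, provided
that neither source is received with certainty under interference.
\end{abstract}

\section{Introduction}

The study of stability in buffered random access began with Tsybakov and
Mikhailov \cite{TM}. For two sources on the collision channel, Rao and
Ephremides \cite{RE} derived the stability region from dominant systems,
in which an empty source sends dummy packets. Naware, Mergen and Tong
\cite{NMT} extended the analysis to multipacket reception (MPR). In these
unicast models, optimizing over the transmission probabilities gives the
same region as if both sources were always backlogged. The corresponding
question for more sources is studied in \cite{An,LE,BMP}.

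Shrader and Ephremides \cite{SE} considered broadcast, where every packet
must reach all destinations. Their main theorem \cite[Theorem 2]{SE}
states that the stability and throughput regions agree for two sources
and two destinations on an MPR channel. They also assert this for any
number of destinations on a collision channel with erasures, and they use
the theorem again in \cite{SE2}. Their argument has two stages. The
stability region for fixed transmission probabilities is taken over from
the dominant-system analysis of \cite{RE}, which relies on Loynes' theorem
\cite{Lo}. Two constrained optimization problems are then compared.

In this correspondence we look for a simpler proof. No proof can cover
the full statement, because it is false (Theorem \ref{th:example}). We
prove it instead for \emph{all-or-nothing} interference and any number of
destinations (Theorem \ref{th:main}). One drift identity, summed until a
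queue empties, replaces both stages of the earlier argument. We also show
that this hypothesis is necessary on the MPR channel with two
indistinguishable destinations, when reception under interference is not
certain (Theorem \ref{th:sharp}). The proof of Theorem \ref{th:main} does
not depend on the other two theorems.

The unicast cases of Theorem \ref{th:main} are due to \cite{TM,RE,NMT},
apart from the treatment of boundary points. Drift and martingale
arguments in a quadrant are classical \cite{FMM}. The idea of replacing a
transmission probability by the frequency with which the source actually
transmits is implicit in \cite{RE}, and it is explicit in the description
of the stability boundary in \cite{BMP}.

\section{Model and formulation}

There are two sources and $M$ destinations. At the end of each slot a
packet arrives at source $n$ with probability $\lambda_n\in(0,1)$,
independently of everything else. A nonempty source sends its oldest
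packet with probability $p_n$ in each slot, independently of the other
source and of the past. It keeps the packet until every destination has
received it. Which destinations hear a packet is random, with a law that
depends only on which sources transmit in that slot. Every destination
has a positive probability of hearing a lone transmission. Inequalities
between vectors are componentwise.

\subsection{Queueing stability}

Let $Q_n$ be the queue length at source $n$. Its \emph{receiver state} is
the set of destinations that already hold its oldest packet. This set is
empty if $Q_n=0$, and a packet held by no destination is called
\emph{fresh}. The queue lengths and receiver states form a Markov chain
$Z_k$. The system is \emph{stable} if, from every initial state, the time
until both queues are next empty has finite mean. For an irreducible
chain, as assumed in \cite{SE}, this is positive recurrence. The
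\emph{stability region} $\cS$ consists of the vectors $\lambda$ for which
some $p\in[0,1]^2$ makes the system stable.

\subsection{Drift}

The drift of a function $F$ of the state is
$DF(z)=E[F(Z_1)-F(Z_0)\mid Z_0=z]$. We write $F(k)$ for $F(Z_k)$ and use
two standard facts \cite[Ch.~11]{MT}.

\emph{Foster's criterion.} Suppose that $F\ge0$ has finite drift, that
$DF\le-1$ outside a finite set, and that a state $o$ can be reached from
every state. Then the time to reach $o$ has finite mean from every state.

\emph{Dynkin's formula.} Let $\tau$ be a stopping time with finite mean.
If $F$ has bounded increments, then
\begin{equation}
EF(\tau)-F(0)=E\sum_{k<\tau}DF(k). \label{eq:dynkin}
\end{equation}
If instead $F\ge0$ and $DF\le C$ before $\tau$, where $C\ge 0$, then
\begin{equation}
EF(\tau)\le F(0)+C\,E\tau. \label{eq:dynkin2}
\end{equation}

\subsection{Throughput region}

Let $\mu_n(p)$ be the departure rate of source $n$ when both sources are
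permanently backlogged. This is the rate called $\mu_{nb}$ in \cite{SE}.
The \emph{throughput region} is
\[
\cT=\{\lambda:\lambda<\mu(p)\text{ for some }p\in[0,1]^2\}.
\]

\section{A network with all-or-nothing interference}

\subsection{The channel model and service rates}

We call the interference \emph{all-or-nothing} if there are constants
$c_1,c_2\in[0,1]$ with the following property. When both sources
transmit, the packet of source $n$ is lost at every destination with
probability $c_n$, and otherwise it is received as if it had been sent
alone. A transmission that is not lost in this way is called
\emph{clean}.

The collision channel with erasures is the case $c_1=c_2=1$. Here the
destinations may have different reception probabilities. For $M=1$, every
channel on which interference does not improve reception is
all-or-nothing.

Let $1/\alpha_n$ be the mean number of clean transmissions needed to
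deliver a fresh packet of source $n$. Then
\begin{equation}
\mu_1(p)=\alpha_1p_1(1-c_1p_2),\qquad
\mu_2(p)=\alpha_2p_2(1-c_2p_1). \label{eq:mu}
\end{equation}
Each rate is affine in each $p_n$ separately.

Define the \emph{work} $W_n$ as $\alpha_n$ times the expected number of
clean transmissions still needed to deliver the packets now in queue $n$.
A fresh packet contributes $1$ and a partly delivered packet contributes
at most $1$. Hence $W_n=0$ exactly when $Q_n=0$, we have
$Q_n-1\le W_n\le Q_n$, and $W_n$ changes by at most $1$ in a slot. An
arrival raises $W_n$ by $1$. A clean transmission lowers it by $\alpha_n$
on average, whatever the receiver state. Writing
$x_n=p_n\mathbf 1\{Q_n>0\}$ for the current transmission probability, we
obtain in every state
\begin{equation}
DW_n=\lambda_n-\mu_n(x_1,x_2). \label{eq:drift}
\end{equation}
The bound on the increments also gives
\begin{equation}
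D(W_n^2)\le 2W_n\,DW_n+1. \label{eq:square}
\end{equation}

\subsection{Stability and throughput regions}

\begin{theorem}\label{th:main}
For two sources, any number $M$ of destinations, and all-or-nothing
interference, $\cS=\cT$.
\end{theorem}

The proof is in the Appendix. Its idea is that $x_1$ is constant until
queue 1 empties. Since $\mu$ is affine in $x_2$, the average of
(\ref{eq:drift}) over that period is $\lambda-\mu(p_1,u)$, where $u$ is
the average of $x_2$. A stable system therefore supplies the transmission
probabilities $(p_1,u)$ at which backlogged sources carry the same
traffic.

\section{A network with multipacket reception and $M=2$ destinations}

\subsection{The channel model and service rates}

On the \emph{MPR channel} of \cite{SE,SE2}, receptions on the four
source--destination links are independent, given which sources transmit.
We take the two destinations to be \emph{indistinguishable}. Each hears
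source $n$ with probability $q_n>0$ if that source transmits alone, and
with probability $q_n'\le q_n$ if both sources transmit. In the notation
of \cite{SE}, $q_n=q_{n|n}^{(m)}$ and $q_n'=q_{n|1,2}^{(m)}$ for $m=1,2$.

Suppose that source 2 transmits with probability $u$. A transmission of
source 1 is then heard by a given destination with probability $\phi(u)$,
and by at least one destination with probability $\psi(u)$, where
\[
\phi(u)=(1-u)q_1+uq_1',\qquad
\psi(u)=(1-u)q_1(2-q_1)+uq_1'(2-q_1').
\]
The number of transmissions per packet is the maximum of two geometric
variables, which equals their sum minus their minimum. Thus
\begin{equation}
\mu_1(p)=p_1f_1(p_2),\qquad
\frac1{f_1(u)}=\frac2{\phi(u)}-\frac1{\psi(u)}, \label{eq:f}
\end{equation}
with $f_1(u)=0$ if $\phi(u)=0$. Likewise $\mu_2(p)=p_2f_2(p_1)$. These are
the service rates of \cite{SE}. Each $f_n$ is continuous, and it is
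nonincreasing because interference never helps reception. By compactness,
every $\lambda$ in the closure of $\cT$ satisfies $\lambda\le\mu(p)$ for
some $p$.

\subsection{Stability and throughput regions}

\begin{theorem}\label{th:example}
On the MPR channel with $q_1=1$ and $q_1'=q_2=q_2'=1/2$, the arrival
vector $(2/3,\,3/16)$ is stable at $p=(1,1)$ and lies outside the closure
of $\cT$. In particular, \cite[Theorem 2]{SE} is false.
\end{theorem}

The failure is not caused by the particular numbers chosen.

\begin{theorem}\label{th:sharp}
Consider the MPR channel with two indistinguishable destinations and
$q_1',q_2'<1$. If $q_n'\in\{0,q_n\}$ for both $n$, then $\cS=\cT$.
Otherwise $\cS$ contains points outside the closure of $\cT$.
\end{theorem}

Both proofs use the following lemma. It is the principle of \cite{RE},
with the service rate left unevaluated; see \cite{FSS} for related
general results. We prove it in the Appendix for completeness.

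\begin{lemma}\label{le:sat}
On the MPR channel, let $p_1>0$ and $\lambda_2<\mu_2(p)$. If source 1 is
kept permanently backlogged, then its receiver state and the state of
source 2 have a unique joint stationary distribution. Let $\nu$ be the
departure rate of source 1 under that distribution. The original system
is stable at $p$ if $\lambda_1<\nu$, and unstable at $p$ if
$\lambda_1>\nu$.
\end{lemma}

\subsection{Numerical results}

Table \ref{tab} evaluates the formulas derived in the proof of Theorem
\ref{th:example}. It shows that both stages of the argument in \cite{SE}
fail.

First, \cite[Theorem 1]{SE} takes $\nu$ to be a weighted average of the
rates of source 1 against an empty and a backlogged source 2. This
ignores the receiver state, which remembers earlier interference. The
point $(0.68,\,3/16)$ satisfies the condition of that theorem at
$p=(1,1)$, yet it is unstable there.

Second, the comparison of optimization problems evaluates the boundary
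for fixed $p$ only at its corner $\mu(p)$. The rest of that boundary can
lie outside the closure of $\cT$, as the last column shows. Thus
\cite[Theorem 2]{SE} also fails if the formula of \cite[Theorem 1]{SE} is
taken as the definition of the stability region.

\begin{table}[h]
\renewcommand{\arraystretch}{1.3}
\caption{The supremum of $\lambda_1$ on the channel of Theorem
\ref{th:example}}\label{tab}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$\lambda_2$ & Throughput, all $p$ & Stability, $p=(1,1)$ &
Formula of \cite{SE}, $p=(1,1)$\\ \hline
$3/32$ & 0.8203 & 0.8350 & 0.8438\\
$3/16$ & 0.6563 & 0.6758 & 0.6875\\
$9/32$ & 0.5078 & 0.5225 & 0.5313\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}

For two sources with all-or-nothing interference, the equality of the
stability and throughput regions follows from one drift identity. When
interference lets a packet reach some destinations but not others, a
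source can do better against bursts of interference than against
independent interference of the same frequency, and the equality can
fail. We have not classified MPR channels with distinguishable
destinations, and we have not treated the bounds of \cite{SE} for more
than two sources.

\section{Appendix}

\subsection{Proof of Theorem \ref{th:main}}

Steps 1 and 2 show that the regions differ at most on the boundary, which
is the comparison undertaken in \cite{SE}. Step 3 settles the boundary.

\emph{Step 1: $\cT\subseteq\cS$.} Let $\lambda_n\le\mu_n(p)-\epsilon$ for
both $n$, with $\epsilon>0$. By (\ref{eq:drift}), $DW_n\le-\epsilon$
whenever $W_n>0$. By (\ref{eq:square}),
\[
D(W_1^2+W_2^2)\le2-2\epsilon(W_1+W_2).
\]
The empty state can be reached through slots without arrivals, so
Foster's criterion gives stability.

\emph{Step 2: $\cS$ lies in the closure of $\cT$.} Let the system be
stable at $p$.

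Suppose first that $\delta=\min_n(\lambda_n-\mu_n(p))>0$. Since
$e^{-t}\le1-t+t^2$ for $|t|\le1$, the function
$e^{-\delta W_1}+e^{-\delta W_2}$ has nonpositive drift while both queues
are nonempty. It is at least $1$ when either queue is empty. Starting
with $j$ fresh packets in each queue, (\ref{eq:dynkin2}) gives
$1\le2e^{-\delta j}$, which is false for large $j$.

We may therefore label the sources so that $\lambda_2\le\mu_2(p)$. Start
with $j$ fresh packets in queue 1 and none in queue 2, and let $\tau$ be
the first time that queue 1 is empty. Then $j\le E\tau<\infty$. Put
\[
u_j=\frac1{E\tau}\,E\sum_{k<\tau}x_2(k)\in[0,p_2].
\]
Before $\tau$ we have $x_1=p_1$, and $\mu$ is affine in $x_2$. So
(\ref{eq:dynkin}) and (\ref{eq:drift}) give
\[
\lambda_1-\mu_1(p_1,u_j)=\frac{-j}{E\tau}<0,\qquad
\lambda_2-\mu_2(p_1,u_j)=\frac{EW_2(\tau)}{E\tau}.
\]
Before $\tau$ we also have $W_2\,DW_2\le0$, so $D(W_2^2)\le1$ by
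(\ref{eq:square}). Hence $EW_2(\tau)\le\sqrt{E\tau}$ by
(\ref{eq:dynkin2}), and the second ratio is at most $1/\sqrt j$. Any
limit point $u$ of the $u_j$ therefore satisfies
\begin{equation}
\lambda\le\mu(p_1,u),\qquad 0\le u\le p_2. \label{eq:limit}
\end{equation}
Thus $t\lambda\in\cT$ for all $t\in(0,1)$.

\emph{Step 3: the boundary.} Suppose that the system is stable at $p$ but
$\lambda\notin\cT$. If $\lambda_2=\mu_2(p)$, then (\ref{eq:limit}) forces
$u=p_2$ and $\lambda_1\le\mu_1(p)$. After exchanging labels if necessary,
we thus have either $\lambda_2<\mu_2(p)$ or $\lambda=\mu(p)$.

In the first case, lower $u$ in (\ref{eq:limit}) until
$\mu_2(p_1,u)=\lambda_2$. Then $u<p_2$. Also $\mu_1(p_1,u)=\lambda_1$,
since otherwise a slightly larger $u$ would put $\lambda$ in $\cT$. So in
both cases $\lambda=\mu(p_1,u)$ for some $u$. By (\ref{eq:mu}) and
(\ref{eq:drift}), the function
\[
L=W_1+\kappa W_2,\qquad
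\kappa=\frac{\alpha_1c_1p_1}{\alpha_2(1-c_2p_1)},
\]
has zero drift while $Q_1>0$. The denominator is positive because
$\lambda_2>0$.

If $\lambda_2<\mu_2(p)$, use the initial state and the time $\tau$ of
Step 2. Before $\tau$,
\[
D(W_2^3)\le3W_2^2\,DW_2+3W_2+1\le C
\]
for a constant $C$ independent of $j$, so $EW_2(\tau)^3\le C\,E\tau$. Up
to $\tau$, the process $L$ is a martingale with bounded increments. The
arrivals at source 1 give each increment a conditional variance of at
least $\lambda_1(1-\lambda_1)$. Since $L(\tau)=\kappa W_2(\tau)$,
\[
\lambda_1(1-\lambda_1)E\tau\le\operatorname{Var}L(\tau)
\le\kappa^2EW_2(\tau)^2\le\kappa^2(C\,E\tau)^{2/3}.
\]
This contradicts $E\tau\ge j$ for large $j$.

If $\lambda=\mu(p)$, let $\eta=1-c_1p_2-c_2p_1$. When $\eta<0$, all of
$c_1,c_2,p_1,p_2$ are positive. The derivative of $\mu_n$ at $p$ in the
direction $-(c_1,c_2)$ is then $-\alpha_nc_n\eta>0$ for both $n$, so
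$\lambda\in\cT$, a contradiction. When $\eta\ge0$, the drift of $L$ on
$\{Q_1=0<Q_2\}$ is $\alpha_1p_1\eta/(1-c_2p_1)\ge0$. Thus $DL\ge0$ in
every nonempty state. Start with one fresh packet at source 1 and apply
(\ref{eq:dynkin}) at the time the system empties. This gives $-1\ge0$,
again a contradiction. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{le:sat}}

Here $C$ denotes a constant that may change from line to line. Let $V$ be
the mean number of slots that source 2 would need to deliver its present
packets against a backlogged source 1. It has bounded increments, and
$Q_2\le V\le Q_2/\mu_2(p)$. Put $\epsilon=1-\lambda_2/\mu_2(p)>0$. When
both queues are nonempty, $DV=-\epsilon$. When $Q_1=0<Q_2$ we have
$DV\le-\epsilon$, because removing interference can only enlarge the set
of destinations that hear source 2. Hence, in every state,
\begin{equation}
D(V^3)\le C-\epsilon V^2. \label{eq:cube}
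\end{equation}

Let $Y$ consist of the receiver state of source 1 and the state of source
2. With source 1 kept backlogged, $Y$ is a Markov chain. Let $o$ be its
state with $Q_2=0$ and a fresh packet at source 1, and let
$\sigma=\min\{k\ge1:Y_k=o\}$. The state $o$ can be reached from every
state, and the finite set $\{Q_2=0\}$ is reached in mean time at most
$V/\epsilon$. Foster's criterion then gives $E_y\sigma\le C(1+V(y))$. In
particular, $Y$ has a unique stationary distribution.

Let $d(y)$ be the probability of a departure from source 1 in state $y$,
so that $\nu$ is the stationary mean of $d$. Put
\[
h(y)=E_y\sum_{k<\sigma}\bigl(\nu-d(Y_k)\bigr).
\]
Then $|h|\le C(1+V)$, and $h(o)=0$ by the renewal-reward theorem.
Conditioning on the first step shows that $h$ has drift $d-\nu$.

In the original system, $Y$ makes the same transitions as long as
$Q_1>0$. So $L=Q_1+h(Y)$ has drift $\lambda_1-\nu$ on $\{Q_1>0\}$. In
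every state, $|L-Q_1|$ and the absolute increment of $L$ are at most
$C(1+V)$. Therefore
\[
D(L^2)\le-2(\nu-\lambda_1)Q_1+C(1+V^2).
\]
If $\lambda_1<\nu$, this and (\ref{eq:cube}) show that $L^2+KV^3$
satisfies Foster's criterion for large $K$. The empty state is again
reachable through slots without arrivals.

If $\lambda_1>\nu$, then with source 1 kept backlogged its arrivals minus
its departures tend to $+\infty$ almost surely. The two systems agree
until queue 1 empties. So a sufficiently long initial queue has a
positive probability of never emptying. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:example}}

By (\ref{eq:f}), $f_1(u)=(1-u/2)(1-u/4)$ and $f_2\equiv3/8$. Write
$\lambda_2=3u/8$ with $0<u<1$. The inequality $\mu_2(p)\ge\lambda_2$ is
equivalent to $p_2\ge u$. Under this constraint the largest value of
$\mu_1(p)$ is
\begin{equation}
f_1(u)=1-\tfrac58u-\tfrac8{64}u(1-u). \label{eq:exT}
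\end{equation}

Now take $p=(1,1)$, keep source 1 backlogged, and work in the stationary
regime. Let $X_k=\mathbf 1\{Q_2(k)>0\}$. The mean service time of source
2 is $8/3$, so $\Pr\{X_k=1\}=u$. Since an empty queue becomes nonempty
with probability $\lambda_2$,
\[
\Pr\{X_{k-1}=X_k=1\}=u-(1-u)\lambda_2.
\]

Condition on the whole process $X$. In a slot with $X_k=0$, source 1
delivers its packet, and its next packet is fresh. In a slot with
$X_k=1$, it delivers a fresh packet with probability $1/4$ and a partly
delivered packet with probability $1/2$. In either of these two cases,
the probability that it holds a partly delivered packet afterwards is
$1/2$. The probability of a departure in slot $k$ is therefore
\[
\begin{cases}
1, & X_k=0,\\
1/4, & X_{k-1}=0,\ X_k=1,\\
3/8, & X_{k-1}=X_k=1.
\end{cases}
\]
It follows that
\begin{equation}
\nu=1-u+\tfrac14u+\tfrac18\bigl(u-(1-u)\lambda_2\bigr)
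=1-\tfrac58u-\tfrac3{64}u(1-u). \label{eq:exS}
\end{equation}
For comparison, \cite[Theorem 1]{SE} gives
$uf_1(1)+(1-u)f_1(0)=1-\frac58u$.

At $u=1/2$ we have $\lambda_2=3/16$, and (\ref{eq:exT}) and
(\ref{eq:exS}) give
\[
f_1(u)=\frac{168}{256}<\frac23<\frac{173}{256}=\nu.
\]
The first inequality puts $(2/3,\,3/16)$ outside the closure of $\cT$.
The second gives stability by Lemma \ref{le:sat}. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:sharp}}

The cases $q_n'=0$ and $q_n'=q_n$ are all-or-nothing with $c_n=1$ and
$c_n=0$, so the first assertion follows from Theorem \ref{th:main}. For
the second we may assume $0<q_1'<q_1$. We start from a boundary point of
$\cT$ and raise $p_2$ to $1$. Source 2 then transmits just as often, but
in bursts, and we show that source 1 gains.

\emph{Step 1: the boundary point.} By (\ref{eq:f}), $f_1(0)$ and $f_1(1)$
are the values at $q_1$ and $q_1'$ of the strictly increasing function
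$q(2-q)/(3-2q)$. So $f_1(1)<f_1(0)$. Choose $p^*\in(0,1)^2$ so close to
$(1,0)$ that $\mu_1(p^*)>f_1(1)$, and put $\lambda_2=\mu_2(p^*)>0$. Let
$(p_1,u)$ maximize $\mu_1$ subject to $\mu_2\ge\lambda_2$. Then $p_1>0$
and $0<u<1$. Lowering $u$ if necessary, we have $uf_2(p_1)=\lambda_2$. No
point $(\lambda_1,\lambda_2)$ with $\lambda_1>p_1f_1(u)$ lies in the
closure of $\cT$.

Operate the system at $p=(p_1,1)$. As $\mu_2(p)=\lambda_2/u>\lambda_2$,
Lemma \ref{le:sat} applies. It remains to prove that $\nu>p_1f_1(u)$.

\emph{Step 2: reduction to a covariance.} Keep source 1 backlogged and
work in the stationary regime. Let $X=\mathbf 1\{Q_2>0\}$, and let
$r\in\{0,1\}$ count the destinations that hold the current packet of
source 1. The service time $R$ of source 2 has mean $1/f_2(p_1)$, so
$EX=\lambda_2ER=u$. Each packet of source 1 is newly acquired by a
destination exactly twice, and it ceases to be fresh exactly once. Hence
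\[
2\nu=p_1E[(2-r)\phi(X)],\qquad \nu=p_1E[(1-r)\psi(X)].
\]
Divide these by $p_1\phi(u)$ and $p_1\psi(u)$, respectively, and
subtract. The functions $\phi$ and $\psi$ are affine, and
$\phi(0)\psi(1)-\phi(1)\psi(0)=q_1q_1'(q_1-q_1')$. We obtain
\[
\frac{\nu}{p_1f_1(u)}
=1+\frac{q_1q_1'(q_1-q_1')}{\phi(u)\psi(u)}\operatorname{Cov}(r,X).
\]
It suffices to show that the covariance is positive.

\emph{Step 3: balance equations.} Suppose that source 1 transmits in a
slot with $X=i$, and write $q=\phi(i)$. The next value of $r$ has mean
\[
r(1-q)+2(1-r)q(1-q)=\beta_i+\theta_i(r-\beta_i),
\]
where $\theta_i=(1-q)(1-2q)$ and $\beta_i=1-1/(3-2q)$. Note that
$|\theta_i|<1$ and $\beta_0<\beta_1$. Put
\[
y=r-\beta_1,\quad a_i=p_1(1-\theta_i)>0,\quad
e_i=E[y_k\mid X_k=i],\quad w=E[y_{k+1}\mid X_k=0].
\]
The mean change of $y$ in a slot with $X=0$ is
\begin{equation}
w-e_0=a_0(\beta_0-\beta_1-e_0). \label{eq:idle}
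\end{equation}
In a slot with $X=1$ it is $-a_1e_1$.

Busy periods of source 2 begin at rate $(1-u)\lambda_2$, and $y$ has mean
$w$ at their start. A busy period multiplies this mean by
$G=E\theta_1^J$, where $J$ counts the transmissions of source 1 in the
period and $0^0=1$. We have $|G|<1$. Put $\gamma=\lambda_2(1-G)>0$. In
the stationary regime the changes of $y$ in idle and busy slots cancel.
Counting the latter first by slots and then by busy periods gives
\begin{equation}
(1-u)(w-e_0)=ua_1e_1=(1-u)\gamma w. \label{eq:balance}
\end{equation}

\emph{Step 4: the sign.} We use the classical branching description of a
busy period \cite{Ta}. It consists of a first service of $R$ slots,
together with an independent busy period for each arrival in those slots.
Let $U_k$ indicate that source 1 transmits in slot $k$. Since
$1-\lambda_2+\lambda_2G=1-\gamma$,
\[
G=E\prod_{k=1}^R\xi_k,\qquad \xi_k=\theta_1^{U_k}(1-\gamma)\in(-1,1).
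\]
Now
\[
1-\prod_{k\le R}\xi_k=\sum_{k\le R}(1-\xi_k)\prod_{l<k}\xi_l
\le\sum_{k\le R}(1-\xi_k),
\]
with strict inequality if $R\ge2$. That event has positive probability
because $p_1>0$ and $q_2'<1$. As $E\xi_k=(1-a_1)(1-\gamma)$, Wald's
identity gives $1-G<(\gamma+a_1(1-\gamma))\,ER$. Multiplying by
$\lambda_2$ and rearranging,
\begin{equation}
(1-u)\gamma<ua_1(1-\gamma). \label{eq:key}
\end{equation}
In particular $\gamma<1$.

By (\ref{eq:balance}), $e_0=(1-\gamma)w$. Then (\ref{eq:idle}) becomes
$(\gamma+a_0(1-\gamma))w=a_0(\beta_0-\beta_1)$, so $w<0$. Finally,
(\ref{eq:balance}) and (\ref{eq:key}) give
\[
e_1=\frac{(1-u)\gamma}{ua_1}\,w>(1-\gamma)w=e_0.
\]
Hence $\operatorname{Cov}(r,X)=u(1-u)(e_1-e_0)>0$. \hfill$\blacksquare$

\end{document}
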